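\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\Rk}{\mathfrak{R}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Minimax Risk of Active Data Collection\\ for Nonlinear Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subedi and Tewari bounded the error of learning a linear operator from $n$ chosen calls to an $\varepsilon$-accurate solver, uniformly over input distributions with a given covariance. We extend their theorem to nonlinear operators and prove matching lower bounds for all adaptive, randomized strategies. The Karhunen--Lo\`eve coefficients of the input have light tails but may be dependent. For polynomial operators of any fixed degree and any covariance kernel, one explicit formula gives the minimax risk up to logarithms and a constant factor in the budget. In degree one the formula is exact and recovers their bound. For analytic operators and covariance eigenvalues of order $j^{-a}$, the risk is $\varepsilon^{2\min\{1,a-1\}}+n^{1-a}$ up to arbitrarily small powers, provided the tail exponent of the coefficients exceeds $2/(a-1)$. Below this threshold no algebraic rate is possible. Thus the fast rates of the linear theory persist, but nonlinearity amplifies the solver's error when the inputs are rough.
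\end{abstract}

\section{Introduction}

Surrogates for solution operators of partial differential equations (PDEs) are usually trained on the output of a numerical solver. The learner can therefore choose the input functions. In return, it receives answers whose errors are systematic and need not average out.

Subedi and Tewari \cite{ST} analyzed this situation for a bounded linear operator $\F$. Suppose that the solver has accuracy $\varepsilon$, and that the test input is centered and has a covariance kernel $K$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Their main theorem shows that querying the first $n$ eigenfunctions gives mean squared error at most
\begin{equation}\label{eq:ST}
\varepsilon^2\sum_{j\le n}\lambda_j+\norm{\F}_{\rm op}^2\sum_{j>n}\lambda_j ,
\end{equation}
for all such input distributions at once. They ask whether some natural class of nonlinear operators admits similarly fast rates.

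The main obstacle is the uniformity over distributions. The Karhunen--Lo\`eve coefficients of the input are uncorrelated, and this suffices for a linear operator. A nonlinear operator also involves products of coefficients. These can be strongly correlated in ways that $K$ does not reveal.

\subsection{Our Contribution}

We answer the question for polynomial and analytic operators. We impose a tail bound on each Karhunen--Lo\`eve coefficient, and assume neither independence nor a density.

First let $\F$ be a homogeneous polynomial of degree $r$, bounded by $M$ on the unit ball. For $\bj=(j_1\le\dots\le j_r)$ put $\lambda_{\bj}=\lambda_{j_1}\cdots\lambda_{j_r}$, and let $S_n$ index the $n$ largest of these products. Define
\begin{equation}\label{eq:Psi}
\Psi_n=\sum_{\bj\in S_n}\min\{M^2,\ \varepsilon^2\,j_1\cdots j_{r-1}\}\,\lambda_{\bj}
+M^2\sum_{\bj\notin S_n}\lambda_{\bj}.
\end{equation}
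Theorem~\ref{thm:upper} attains risk $\Psi_n$, up to logarithms, with $O(n)$ explicit queries in the unit ball. Theorem~\ref{thm:lower} shows that no strategy with $n$ such queries does better, again up to logarithms. Both hold for every $K$, $n$, $\varepsilon$ and $M$. For $r=1$ there is no loss in either direction, so \eqref{eq:ST} is the exact minimax risk when $\varepsilon\le M$.

Theorems~\ref{thm:analytic} and~\ref{thm:analyticlower} treat analytic operators. This class contains the bounded linear operators and solution operators of semilinear PDEs. For $\lambda_j\asymp j^{-a}$ with $a>1$, and $\varepsilon\le M=1$, the minimax risk is the sum of the two terms below.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Operator & Solver term & Budget term & Bounds agree up to\\
\hline
linear & $\varepsilon^2$ & $n^{1-a}$ & constants\\
degree $r\ge2$ & $\varepsilon^{2\min\{1,\,(a-1)r/(r-1)\}}$ & $n^{1-a}$ & logarithms\\
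analytic & $\varepsilon^{2\min\{1,\,a-1\}}$ & $n^{1-a}$ & arbitrarily small powers\\
\hline
\end{tabular}
\end{center}
The last row requires tails of order $\exp(-ct^\beta)$ with $\beta>2/(a-1)$, and we show that this threshold is sharp. Gaussian processes qualify whenever $a>2$, which is the whole range in which the budget term of \eqref{eq:ST} beats $1/n$.

\subsection{Related Works}

The closest work is \cite{ST}. Its lower bound concerns passive data only. Minimax rates for linear operators from noisy samples are studied in \cite{CS}. For Lipschitz and finitely differentiable operators, even chosen data cannot in general give algebraic rates \cite{KLM,AGM}. See \cite{BFN} for a recent survey.

Algebraic rates for holomorphic maps are well established \cite{CCS,CD,HSZ,ADM}, including for Gaussian inputs \cite{DNSZ}. For bounded coefficients and $a>2$, the general bounds in this literature give squared error $n^{1-a+\delta}$ under the uniform product measure and $n^{2-a+\delta}$ in the supremum norm, for every $\delta>0$; see for instance \cite{HSZ}. Only the second transfers to arbitrary dependent coefficients. Theorem~\ref{thm:analytic} improves it by a factor $n$, and also covers $1<a\le2$, unbounded coefficients and worst-case solver errors. It uses holomorphy on an $L^2$-neighborhood of the inputs. This is stronger than the holomorphy on polyellipses that suffices in \cite{CCS,ADM}.

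In reproducing kernel Hilbert spaces, Neumayer and Ullrich \cite{NU} compare exact point samples with general linear measurements in the supremum norm. Takeno et al.\ \cite{Tak} study active learning over a family of test distributions, with finite-dimensional inputs and independent noise. Our classes are not Hilbert balls, and our solver errors are adversarial. Recovery of a vector from adversarially perturbed linear queries is studied in \cite{FMN}.

Several of our tools are borrowed. Dyadic sparse tensor truncation goes back to Smolyak \cite{Smo}. Localization by a finite cover appears in \cite{CD}, and weighted estimates of Taylor expansions in \cite{BCM}. Continuing noisy data through Chebyshev expansions follows \cite{DT}. The lower bounds use rotational invariance, as in matrix--vector query complexity \cite{SER}, and the zero-answer argument of optimal recovery \cite{MR}.

\section{Preliminaries}

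\subsection{Notation}

Let $H=L^2(\mathcal X)$ be the real $L^2$ space of a finite Borel measure on a compact set $\mathcal X\subset\mathbb R^d$. We assume that $H$ is infinite-dimensional, and write $\norm{\cdot}$ for the norm of $H$ and of its complexification $H_{\mathbb C}$. For a real random variable $Z$, put $|Z|_q=(\E|Z|^q)^{1/q}$. Multi-indices $\alpha$ are finitely supported, with the usual meaning of $|\alpha|$, $\alpha!$ and $x^\alpha$. Positive constants $c,C$ may change from line to line and never depend on $n$, $\varepsilon$ or $M$.

\subsection{Distribution Over Function Space}

Let $K$ be a continuous covariance kernel. Its integral operator has summable eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and orthonormal eigenfunctions $\varphi_j$. Write $\Pc(K)$ for the centered laws on $H$ with this covariance operator, and set $x_j=\inner{v}{\varphi_j}$. Under any $\mu\in\Pc(K)$ we have $v=\sum_jx_j\varphi_j$ almost surely, and the $x_j$ are uncorrelated with variances $\lambda_j$. For $I\subseteq\mathbb N$ put $v_I=\sum_{j\in I}x_j\varphi_j$.

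Fix $\beta>0$ and $\kappa\ge2$, and define
\[
\Pc_\beta(K)=\Big\{\mu\in\Pc(K):\ |x_j|_q\le\kappa\,q^{1/\beta}\sqrt{\lambda_j}\ \text{ for all } j\ge1,\ q\ge2\Big\}.
\]
This family contains the Gaussian law when $\beta\le2$. For every $\beta$, it contains all laws in $\Pc(K)$ with $|x_j|\le\kappa\sqrt{\lambda_j}$.

For a degree $r$, let $\J=\{\bj\in\mathbb N^r:j_1\le\dots\le j_r\}$ and write
\[
x_{\bj}=x_{j_1}\cdots x_{j_r},\qquad h(\bj)=j_1\cdots j_{r-1},
\]
with $h=1$ if $r=1$. Order $\J$ by decreasing $\lambda_{\bj}$, breaking ties first by increasing $j_1+\dots+j_r$. The set $S_n$ in \eqref{eq:Psi} consists of the first $n$ tuples. It is a \emph{lower set}: with any tuple, it contains all coordinatewise smaller tuples of $\J$.

\subsection{Problem Setting and Goal}

\begin{definition}[Operator Classes]
The class $\mathcal C_r(M)$ consists of the maps $\F(v)=A(v,\dots,v)$, with $A:H^r\to H$ symmetric and $r$-linear, such that $\sup_{\norm v\le1}\norm{\F(v)}\le M$.

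For fixed $\rho>0$ and $p\ge1$, the class $\mathcal A(M)$ consists of the maps $\F:H\to H$ that extend holomorphically to the tube $\{z\in H_{\mathbb C}:\norm{\im z}<\rho\}$, with values in $H_{\mathbb C}$ and $\norm{\F(z)}\le M(1+\norm z)^p$.
\end{definition}

Thus $\mathcal C_1(M)$ is the operator-norm ball, and $\mathcal C_1(M)\subset\mathcal A(M)$. No compactness or Hilbert--Schmidt condition is imposed. For $\F\in\mathcal C_r(M)$, the polarization identity gives
\begin{equation}\label{eq:polar}
\norm{A(u_1,\dots,u_r)}\le\frac{r^r}{r!}\,M\prod_i\norm{u_i}\le e^rM\prod_i\norm{u_i}.
\end{equation}

\begin{assumption}
The learner knows $K$, $\varepsilon$, and the parameters of the operator class and of $\Pc_\beta(K)$.
\end{assumption}

\begin{assumption}
The learner sees $\F$ only through an oracle $\Oc$ with $\norm{\Oc(v)-\F(v)}\le\varepsilon$ for all $v\in H$.
\end{assumption}

A strategy makes at most $n$ oracle calls and returns a map $\widehat\F:H\to H$. It may be adaptive and randomized, and all its rules are measurable. The minimax risk is
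\[
\inf_{\text{strategies}}\ \sup_{\F,\,\Oc}\ \sup_{\mu\in\Pc_\beta(K)}\E\norm{\widehat\F(v)-\F(v)}^2,
\]
where the expectation is over $v\sim\mu$ and the learner's randomness. We denote it by $\Rk_n^{\rm an}$ for $\mathcal A(M)$ with unrestricted queries, and by $\Rk_n^{(r)}$ for $\mathcal C_r(M)$ with queries of norm at most one.

The design of \cite{ST} satisfies this normalization. Some normalization is needed for $\varepsilon$ to matter on $\mathcal C_r(M)$, because $B^{-r}\Oc(Bv)$ has accuracy $\varepsilon/B^r$. Allowing queries of norm $B$ simply replaces $\varepsilon$ by $\varepsilon/B^r$.

\section{Upper Bounds Under Active Data Collection}

Our main result extends \eqref{eq:ST} to every degree.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $r,n\ge1$. There are at most $b_rn$ fixed queries in the unit ball, and a deterministic estimator that is linear in the answers, such that every $\F\in\mathcal C_r(M)$ satisfies
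\[
\sup_{\mu\in\Pc_\beta(K)}\E_{v\sim\mu}\norm{\widehat\F(v)-\F(v)}^2\le C\,(\log en)^{(r-1)(1+2/\beta)}\,\Psi_n .
\]
Here $b_r\le4^r$, and $C$ depends only on $r,\beta,\kappa$. For $r=1$ we have $b_1=C=1$, and the supremum may be taken over $\Pc(K)$.
\end{theorem}

The theorem also applies term by term to inhomogeneous polynomials of degree $r$. Interpolation at $0,v/r,2v/r,\dots,v$ recovers each homogeneous part at $v$ within $C_r\varepsilon$.

Light tails are used only to obtain the sharp solver term. Over all laws in $\Pc(K)$ with $|x_j|_{2r}\le\kappa\sqrt{\lambda_j}$, the proof gives the bound
\begin{equation}\label{eq:moments}
C\varepsilon^2\Big(\sum_{j<2n}\sqrt{\lambda_j}\Big)^{2r}+CM^2(\log en)^{r-1}\sum_{\bj\notin S_n}\lambda_{\bj}.
\end{equation}

\subsection{Data Collection Strategy and The Estimator}\label{sec:estimator}

We estimate one monomial coefficient at a time. Let $P$ be homogeneous of degree $r\ge1$, and let $|\alpha|=r$. On the support of $\alpha$ put $\eta_j=(r\alpha_j)^{-1/2}$. Given approximate values $\widetilde P$ of $P$, estimate the coefficient $c_\alpha\in H$ of $x^\alpha$ by
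\begin{equation}\label{eq:diff}
\widehat c_\alpha=\frac{1}{\alpha!\,\eta^\alpha}\sum_{0\ne b\le\alpha}(-1)^{r-|b|}\binom{\alpha}{b}\,\widetilde P\Big(\sum_jb_j\eta_j\varphi_j\Big).
\end{equation}
We identify $\bj\in\J$ with the multi-index $\alpha$ for which $x_{\bj}=x^\alpha$.

The coefficients worth estimating are indexed by the lower set
\[
S^\star=\{\bj\in S_n:\varepsilon^2h(\bj)\le M^2\}.
\]
For $r=1$ take $S=S^\star$. For $r\ge2$, let $[\bj]$ round each entry of $\bj$ down to a power of two, and take $S=\{\bj\in\J:[\bj]\in S^\star\}$. Apply \eqref{eq:diff} with $\widetilde P=\Oc$ and output
\[
\widehat\F(v)=\sum_{\bj\in S}\widehat c_{\bj}\,x_{\bj}.
\]
When $r=1$ and $\varepsilon\le M$, this is the estimator of \cite{ST}.

\subsection{Sketch of a Proof of Theorem \ref{thm:upper}}

The complete argument is in Appendix~\ref{app:upper}. The omitted monomials need not be orthogonal, and bounding them one by one would lose a power of $n$. After dyadic rounding, their indices form only $O((\log en)^{r-1})$ Cartesian products. Each product contributes one term $A(v_{I_1},\dots,v_{I_r})$, which \eqref{eq:polar} controls with no dependence on dimension.

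For the solver error, uncorrelatedness can be used in one of the $r$ indices. We use it in the largest index and apply Cauchy--Schwarz to the others. This produces the factor $j_1\cdots j_{r-1}$.

\subsection{Examples of Covariance Kernels}\label{sec:examples}

We evaluate $\Psi_n$ for the three kernels considered in \cite{ST}. The computations are in Appendix~\ref{app:examples}.

\subsubsection{Fractional Inverse of Shifted Laplacian}

The covariance $(\mathbf I-\nabla^2)^{-\gamma}$ on $\mathbb T^d$ has $\lambda_j\asymp j^{-a}$ with $a=2\gamma/d$.

\begin{proposition}\label{prop:power}
Let $\lambda_j\asymp j^{-a}$ with $a>1$, let $r\ge2$, and let $0<\varepsilon\le M$. Then
\[
\Psi_n\asymp M^2n^{1-a}(\log en)^{a(r-1)}+
\begin{cases}
\varepsilon^2,&a>2-1/r,\\
\varepsilon^2\log(eM/\varepsilon),&a=2-1/r,\\
M^2(\varepsilon/M)^{2(a-1)r/(r-1)},&a<2-1/r.
\end{cases}
\]
\end{proposition}

The exponent of $n$ is the same in every degree, and it is arbitrarily large when $\gamma$ is large.

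\subsubsection{RBF Kernel}

On an interval, the eigenvalues satisfy $\lambda_j\le Ce^{-cj}$. This gives $\Psi_n\le C(\varepsilon^2+M^2e^{-cn^{1/r}})$.

\subsubsection{Brownian Motion}

Here $a=2$, so $\Psi_n\asymp\varepsilon^2+M^2(\log en)^{2(r-1)}/n$ for $\varepsilon\le M$.

\subsection{Extension to Analytic Operators}\label{sec:analytic}

Applying \eqref{eq:diff} to local Taylor expansions removes the restriction on the degree.

\begin{theorem}[Upper Bound for Analytic Operators]\label{thm:analytic}
Suppose that $\lambda_j=O(j^{-a})$ with $a>1$, that $\beta>2/(a-1)$, and that $0\le\varepsilon\le M$. Fix $0<\delta<\min\{1,a-1\}$. For every $n\ge1$ there are at most $n$ fixed queries and a deterministic estimator such that every $\F\in\mathcal A(M)$ satisfies
\[
\sup_{\mu\in\Pc_\beta(K)}\E_{v\sim\mu}\norm{\widehat\F(v)-\F(v)}^2
\le CM^2\Big[(\varepsilon/M)^{2\min\{1,a-1\}-\delta}+n^{1-a+\delta}\Big].
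\]
The constant $C$ depends only on $K,a,\beta,\kappa,\rho,p,\delta$.
\end{theorem}

All queries are real-valued functions. The proof is in Appendix~\ref{app:analytic}.

As an example, consider the semilinear equation $\mathcal Lu+\frac12\sin u=v$. Let $\mathcal L$ be an unknown real linear operator with $\norm{\mathcal L^{-1}}_{L^2\to L^2}\le1$ and $\norm{\mathcal L^{-1}}_{L^2\to L^\infty}\le g$. One such operator is $\mathbf I-\nabla^2$ on $\mathbb T^d$ with $d\le3$. Appendix~\ref{app:examples} shows that the solution operator lies in $\mathcal A(5)$ with $p=1$ and $\rho=1/(3g)$. The source term $v$ need not be small.

\section{Lower Bounds on Active Learning}

We now show that adaptivity and randomization cannot improve these rates. Both theorems are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $K$, $n\ge1$, $\varepsilon\ge0$ and $M>0$,
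\[
\Rk_n^{(1)}=\min\{\varepsilon,M\}^2\sum_{j\le n}\lambda_j+M^2\sum_{j>n}\lambda_j.
\]
For $r\ge2$ there is $c_r>0$, depending only on $r$, such that
\[
\Rk_n^{(r)}\ge c_r\max\Big\{(\log en)^{1-2r}\,\Psi_n,\ \ M^2\sum_{\bj\notin S_n}\lambda_{\bj}\Big\}.
\]
\end{theorem}

Hence the factor $j_1\cdots j_{r-1}$ in \eqref{eq:Psi} is intrinsic to the problem. For $a<2-1/r$, Proposition~\ref{prop:power} shows that no budget polynomial in $M/\varepsilon$ achieves risk $O(\varepsilon^2)$. In the linear case such a budget suffices for every $a>1$.

\begin{theorem}[Lower Bound for Analytic Operators]\label{thm:analyticlower}
Suppose that $\lambda_j\asymp j^{-a}$ with $a>1$. Let $\beta>0$ and $0\le\varepsilon\le M$.
\begin{enumerate}
\item[(i)] For every $\delta>0$ there are $c,C>0$ such that
\[
\Rk_n^{\rm an}\ge c\Big[\varepsilon^2+M^2(\varepsilon/M)^{2(a-1)+\delta}(\log en)^{-C}+M^2n^{1-a}\Big].
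\]
\item[(ii)] Even for $\varepsilon=0$, we have $\Rk_n^{\rm an}\ge cM^2\exp\big(-C(\log en)^{a\beta/(2+\beta)}\big)$.
\end{enumerate}
\end{theorem}

Part (i) matches both exponents of Theorem~\ref{thm:analytic}. The exponent in (ii) is below one exactly when $\beta<2/(a-1)$. In that range, and hence also over the full family $\Pc(K)$, analytic operators admit no algebraic rate.

\section{Discussion and Future Work}

For light-tailed inputs, active data collection learns polynomial and analytic operators with the same exponent in $n$ as linear ones, however the coefficients depend on each other. The cost of nonlinearity appears in the solver term. Its exponent drops when $a<2-1/r$ in degree $r$, and when $a<2$ for analytic operators.

We have not determined the optimal logarithmic factors for $r\ge2$, the subpolynomial factors for analytic operators, or the rate at the endpoint $\beta=2/(a-1)$. It would also be useful to attain $\Psi_n$ without knowing the ratio $\varepsilon/M$.

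\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By the definition of $S^\star$,
\begin{equation}\label{eq:Psistar}
\Psi_n=\varepsilon^2\sum_{\bj\in S^\star}h(\bj)\lambda_{\bj}+M^2\sum_{\bj\notin S^\star}\lambda_{\bj}.
\end{equation}
For $r=1$, the risk under any $\mu\in\Pc(K)$ equals $\sum_j\lambda_j\lVert(\widehat\F-\F)\varphi_j\rVert^2$. This is at most \eqref{eq:Psistar}, as in \cite{ST}. After the next lemma we assume $r\ge2$.

\subsection{Estimating One Coefficient}

\begin{lemma}\label{lem:coef}
For every $r\ge1$, formula \eqref{eq:diff} uses fewer than $2^r$ points, all in the unit ball. If $\lVert\widetilde P-P\rVert\le\varepsilon'$ at these points, then
\[
\norm{\widehat c_\alpha-c_\alpha}\le\varepsilon'(2e)^r\sqrt{r!/\alpha!}.
\]
\end{lemma}

\begin{proof}
There are $\prod_j(\alpha_j+1)-1<2^r$ points, and their squared norms are at most $\sum_j\alpha_j^2\eta_j^2=1$.

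Since $P(0)=0$, the sum in \eqref{eq:diff} with exact values is the mixed forward difference of order $\alpha$ at the origin. It maps $x^\alpha$ to $\alpha!\,\eta^\alpha$. Every other monomial of degree $r$ has degree less than $\alpha_j$ in some variable $x_j$, and is annihilated. So the formula is exact for $P$, and its error is at most
\[
\varepsilon'\,2^r\,r^{r/2}\prod_j\alpha_j^{\alpha_j/2}\big/\alpha!.
\]
Now apply $k^k\le e^kk!$ to $k=r$ and to each $k=\alpha_j$.
\end{proof}

\subsection{Counting the Queries}

Since $S^\star$ is a lower set, $S^\star\subseteq S$. If $\bj\in S^\star$, then $(1,\dots,1,i)\in S^\star$ for all $i\le j_r$. Hence the entries of tuples in $S^\star$, and likewise in $S_n$, are at most $n$. Put $L=\lfloor\log_2n\rfloor$. The entries of tuples in $S$ are then less than $2^{L+1}\le2n$.

Coordinatewise we have $\lceil\bj/2\rceil\le[\bj]$. So $\bj\mapsto\lceil\bj/2\rceil$ maps $S$ into $S^\star$, and it is at most $2^r$-to-one. Moreover $\lambda_{\bj}\le\lambda_{\lceil\bj/2\rceil}$ and $h(\bj)\le2^{r-1}h(\lceil\bj/2\rceil)$. Therefore
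\begin{equation}\label{eq:enlarge}
|S|\le2^rn,\qquad \sum_{\bj\in S}h(\bj)\lambda_{\bj}\le4^r\sum_{\bj\in S^\star}h(\bj)\lambda_{\bj}.
\end{equation}
By Lemma~\ref{lem:coef}, at most $4^rn$ queries are made, and $\Delta_{\bj}=\widehat c_{\bj}-c_{\bj}$ satisfies $\norm{\Delta_{\bj}}\le C\varepsilon$. The risk is at most $2(\mathrm I)+2(\mathrm{II})$, where
\[
(\mathrm I)=\E\Big\lVert\F(v)-\sum_{\bj\in S}c_{\bj}x_{\bj}\Big\rVert^2,\qquad
(\mathrm{II})=\E\Big\lVert\sum_{\bj\in S}\Delta_{\bj}x_{\bj}\Big\rVert^2.
\]

\subsection{Bounding (I)}

Let $\widetilde S\subset\mathbb N^r$ contain all permutations of the tuples in $S$. Then
\[
\sum_{\bj\in S}c_{\bj}x_{\bj}=\sum_{\bj\in\widetilde S}A(\varphi_{j_1},\dots,\varphi_{j_r})\,x_{\bj}.
\]
Partition $\mathbb N$ into the blocks $[2^l,2^{l+1})$ for $0\le l\le L$ and the block $[2^{L+1},\infty)$. Membership in $\widetilde S$ depends only on the blocks containing the entries. Fixing the blocks of the first $r-1$ entries therefore partitions $\mathbb N^r\setminus\widetilde S$ into at most $(L+2)^{r-1}$ products $I_1\times\dots\times I_r$.

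The remainder in (I) is the sum of $A(v_{I_1},\dots,v_{I_r})$ over these products. By \eqref{eq:polar} and Cauchy--Schwarz,
\[
(\mathrm I)\le e^{2r}M^2(L+2)^{r-1}\sum_{\bj\in\mathbb N^r\setminus\widetilde S}\E x_{\bj}^2.
\]
H\"older's inequality gives $\E x_{\bj}^2\le\prod_i|x_{j_i}|_{2r}^2\le C\lambda_{\bj}$. Each tuple has at most $r!$ permutations, so
\begin{equation}\label{eq:I}
(\mathrm I)\le CM^2(\log en)^{r-1}\sum_{\bj\in\J\setminus S^\star}\lambda_{\bj}.
\end{equation}

\subsection{Bounding (II)}

Fix a prefix $\bj'=(j_1,\dots,j_{r-1})$ of a tuple in $S$. Let $I=\{i:(\bj',i)\in S\}$ and put
\[
Z=\Big\lVert\sum_{i\in I}\Delta_{(\bj',i)}x_i\Big\rVert,\qquad V_{\bj'}=\sum_{i\in I}\lambda_i.
\]
The $x_i$ are uncorrelated, so $|Z|_2\le C\varepsilon\sqrt{V_{\bj'}}$. Minkowski's inequality gives $|Z|_4\le C\varepsilon\sum_{i\in I}\sqrt{\lambda_i}\le C\varepsilon\sqrt{2nV_{\bj'}}$. Take $q=4\log(en)$ and $1/q'=1/2-1/q$. By interpolation,
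\[
|Z|_{q'}\le|Z|_2^{1-4/q}\,|Z|_4^{4/q}\le C\varepsilon\sqrt{V_{\bj'}}.
\]
H\"older's inequality and the definition of $\Pc_\beta(K)$ now yield
\[
|x_{\bj'}Z|_2\le|Z|_{q'}\prod_{i<r}|x_{j_i}|_{(r-1)q}\le C\varepsilon(\log en)^{(r-1)/\beta}\sqrt{\lambda_{\bj'}V_{\bj'}}.
\]
Sum over prefixes by Minkowski's inequality, and then apply Cauchy--Schwarz:
\[
(\mathrm{II})\le C\varepsilon^2(\log en)^{2(r-1)/\beta}\Big(\sum_{\bj'}\frac1{j_1\cdots j_{r-1}}\Big)\sum_{\bj\in S}h(\bj)\lambda_{\bj}.
\]
All entries are below $2n$, so the sum in parentheses is at most $C(\log en)^{r-1}$.

\subsection{Combining (I) and (II)}

The last bound, together with \eqref{eq:Psistar}, \eqref{eq:enlarge} and \eqref{eq:I}, proves Theorem~\ref{thm:upper}.

To obtain \eqref{eq:moments}, run the estimator with $S_n$ in place of $S^\star$. The bound on (I) used only moments of order $2r$. For (II), Minkowski's and H\"older's inequalities give $\sqrt{(\mathrm{II})}\le C\varepsilon\sum_{\bj\in S}\sqrt{\lambda_{\bj}}\le C\varepsilon(\sum_{j<2n}\sqrt{\lambda_j})^r$. \qed

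\section{Proof of Theorem \ref{thm:analytic}}\label{app:analytic}

By scaling, assume $M=1$. Put $s=(a-1)/2$, so that $\beta s>1$. Fix
\[
t\in(0,s),\qquad 0<\tau<\frac{t}{a+2},\qquad \frac1{\beta s}<\vartheta<1.
\]
Constants may depend on these choices. Let $N$ be a large real parameter and set $m=\lceil(\log N)^\vartheta\rceil$. All $o(1)$ terms refer to $N\to\infty$ and are uniform in $\F,\Oc,\mu,\varepsilon$.

\subsection{Choosing the Monomials}

Use the index blocks $B_0=[1,m]$ and $B_l=(2^{l-1}m,2^lm]$ for $l\ge1$. Give $j\in B_l$ the weight $\omega_j=2^{l+2}$. For $z=\sum_jz_j\varphi_j$ define
\[
\norm z_*=\sum_{l\ge0}2^{(l+2)t}\norm{z_{B_l}},\qquad\text{and let}\qquad\Lambda=\{\alpha:\omega^\alpha\le N\}.
\]
We have $\omega_j\ge4$ and $\sum_j\omega_j^{-1-\tau}\le Cm$. Hence
\[
\sum_\alpha2^{|\alpha|}(\omega^\alpha)^{-1-\tau}=\prod_j\big(1-2\omega_j^{-1-\tau}\big)^{-1}\le e^{Cm}=N^{o(1)}.
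\]
Since $1\le\omega^\alpha\le N$ on $\Lambda$, it follows that
\begin{equation}\label{eq:count}
\sum_{\alpha\in\Lambda}2^{|\alpha|}\le N^{1+\tau+o(1)},\qquad
\sum_{\alpha\in\Lambda}(\omega^\alpha)^{-2t}\le N^{(1-2t)_++\tau+o(1)}.
\end{equation}

\subsection{Estimating Local Taylor Coefficients}

Fix a real center $u$ with $\norm u\le m^s$, and put $G(z)=\F(u+\rho z/2)$. This map is holomorphic for $\norm z<2$. On the closed complex unit ball it is bounded by $M'=(1+\rho+m^s)^p=N^{o(1)}$. Write its Taylor series as $G=\sum_{r\ge0}P_r$, with monomial coefficients $c_\alpha$. By Cauchy's estimate, each $P_r$ is bounded by $M'$ on the unit ball.

Let $k=\lceil(t+1)\log_2N\rceil$, which exceeds every degree occurring in $\Lambda$. For a real $w$ with $\norm w\le1$, query $G(yw/2)$ at the $k+1$ zeros $y$ of the Chebyshev polynomial $T_{k+1}$. Let $Q(y)$ be the polynomial of degree at most $k$ that interpolates the answers. At these nodes, the polynomial
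\[
Q(y)-\sum_{r\le k}2^{-r}P_r(w)\,y^r
\]
has norm at most $\varepsilon+M'2^{-k}$. By discrete orthogonality, each of its Chebyshev coefficients has norm at most twice this number.

For complex $y$ we have $|T_i(y)|\le(|y|+\sqrt{1+|y|^2})^i\le e^{i|y|}$. Apply Cauchy's estimate on the circle $|y|=\tau$. It shows that $2^r$ times the $r$th coefficient of $Q$ approximates $P_r(w)$ within $(2/\tau)^r\varepsilon_1$, where
\[
\varepsilon_1=2(k+1)e^{k\tau}(\varepsilon+M'2^{-k})\le N^{2(s+1)\tau+o(1)}(\varepsilon+N^{-t-1}).
\]
Use these approximate values in \eqref{eq:diff}. For $\alpha=0$, use the estimate of $P_0$ directly. Lemma~\ref{lem:coef} gives
\begin{equation}\label{eq:localcoef}
\norm{\widehat c_\alpha-c_\alpha}\le\varepsilon_1(4e/\tau)^{|\alpha|}\sqrt{|\alpha|!/\alpha!}\qquad(\alpha\in\Lambda).
\end{equation}
By \eqref{eq:count}, this takes at most $(k+1)N^{1+\tau+o(1)}=N^{1+\tau+o(1)}$ oracle calls.

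\subsection{Bounding the Local Error}

Put $\widehat G(z)=\sum_{\alpha\in\Lambda}\widehat c_\alpha z^\alpha$. Let $z$ be real with $\norm z_*\le\eta:=\tau/(8e)$. In particular $\norm z<1$.

Let $A_r$ be the symmetric form of $P_r$, and expand $P_r(z)$ into the terms $A_r(z_{B_{l_1}},\dots,z_{B_{l_r}})$. All monomials in one such term have the same weight $\prod_i2^{l_i+2}$. So truncation to $\Lambda$ removes exactly the terms of weight greater than $N$. By \eqref{eq:polar},
\[
\Big\lVert G(z)-\sum_{\alpha\in\Lambda}c_\alpha z^\alpha\Big\rVert\le M'N^{-t}\sum_{r\ge0}(e\norm z_*)^r\le2M'N^{-t}.
\]
Next, \eqref{eq:localcoef}, Cauchy--Schwarz and the multinomial theorem give
\[
\sum_{\alpha\in\Lambda}\norm{\widehat c_\alpha-c_\alpha}|z^\alpha|
\le\varepsilon_1\Big(\sum_{\alpha\in\Lambda}(\omega^\alpha)^{-2t}\Big)^{1/2}
\Big(\sum_{r\ge0}\Big[(4e/\tau)^2\sum_j\omega_j^{2t}z_j^2\Big]^r\Big)^{1/2}.
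\]
The expression in square brackets is at most $(4e/\tau)^2\norm z_*^2\le1/4$. Using \eqref{eq:count} and $2(s+1)=a+1$, we obtain
\begin{equation}\label{eq:local}
\norm{\widehat G(z)-G(z)}\le N^{(a+3/2)\tau+o(1)}\big(N^{-t}+\varepsilon N^{(1/2-t)_+}\big).
\end{equation}

\subsection{Covering the Likely Inputs}

Choose a net of radius $4^{-t-1}\rho\eta$ inside the ball of radius $m^s$ in $\operatorname{span}(\varphi_1,\dots,\varphi_m)$. By the volume bound, it can have at most $(Cm^s)^m=N^{o(1)}$ points. Build $\widehat G$ at every center $u$ of the net. For large $N$, the total number of calls is at most $N^{1+2\tau}$.

Call $v=\sum_jx_j\varphi_j$ \emph{good} if $\norm v\le m^s$ and $\norm{v-v_{B_0}}_*\le\rho\eta/4$. For good $v$, take the first center $u$ nearest to $v_{B_0}$ and put $z=2(v-u)/\rho$. Then $\norm z_*\le\eta$, and we output $\widehat\F(v)=\widehat G(z)$. For all other $v$ we output zero.

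For $q\ge2$, Minkowski's inequality in $L^{q/2}$ gives
\[
\big|\,\norm{v_I}\,\big|_q\le\kappa q^{1/\beta}\Big(\sum_{j\in I}\lambda_j\Big)^{1/2}.
\]
For $I=B_l$ with $l\ge1$, this is at most $Cq^{1/\beta}(2^lm)^{-s}$. Since $t<s$, the variable $Y=\norm v+m^s\norm{v-v_{B_0}}_*$ satisfies $|Y|_q\le Cq^{1/\beta}$.

If $v$ is not good, then $Y>cm^s$. Markov's inequality, with $q$ a small multiple of $m^{s\beta}$, bounds the probability of this event by $\exp(-cm^{s\beta})$. By Cauchy--Schwarz and the growth bound on $\F$, the event contributes at most $C\exp(-cm^{s\beta}/2)$ to the risk. This decays faster than every power of $N$, because $\vartheta s\beta>1$.

\subsection{Choosing the Parameters}

By \eqref{eq:local}, there is a constant $N_0$ such that, for $N\ge N_0$, we use at most $N^{1+2\tau}$ calls and the risk is at most
\[
N^{2(a+2)\tau}\big(N^{-t}+\varepsilon N^{(1/2-t)_+}\big)^2.
\]
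Take $N=\min\{n^{1/(1+2\tau)},\ \varepsilon^{-1/\max\{t,1/2\}}\}$, where the second entry is infinite if $\varepsilon=0$. The budget is respected, and $\varepsilon N^{(1/2-t)_+}\le N^{-t}$. If $N<N_0$, use the zero estimator, whose risk is bounded by a constant.

Put $b=2t-2(a+2)\tau>0$. In both cases the risk is at most
\[
CN^{-b}\le C\big(n^{-b/(1+2\tau)}+\varepsilon^{b/\max\{t,1/2\}}\big).
\]
As $t\uparrow s$ and $\tau\downarrow0$, we have $b/(1+2\tau)\to a-1$ and $b/\max\{t,1/2\}\to2\min\{1,a-1\}$. Choosing $t$ and $\tau$ according to $\delta$ proves the theorem. \qed

\paragraph{Bounded coefficients.}
For large $N$, every point of the cube $\{\sum_jx_j\varphi_j:|x_j|\le\kappa\sqrt{\lambda_j}\}$ is good, and the net may be chosen inside the cube. The same bound therefore holds for the squared supremum error on the cube. For this it suffices that $\F$ be bounded and holomorphic on the complex $\rho$-neighborhood of the cube.

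\section{Computations for the Examples}\label{app:examples}

\subsection{Proof of Proposition \ref{prop:power}}

Put $\Psi_\infty=\sum_{\bj\in\J}\min\{M^2,\varepsilon^2h(\bj)\}\lambda_{\bj}$. Then $\Psi_n$ lies between the maximum and the sum of $\Psi_\infty$ and $M^2\sum_{\bj\notin S_n}\lambda_{\bj}$.

By the classical divisor estimate, the number of tuples with $j_1\cdots j_r\le T$ has order $T(\log eT)^{r-1}$. So the $i$th largest $\lambda_{\bj}$ has order $i^{-a}(\log ei)^{a(r-1)}$. Summing over $i>n$ gives the first term of the proposition.

For $\Psi_\infty$, group the tuples by $\bm=[\bj]$. Each group has between $m_1\cdots m_r/r!$ and $m_1\cdots m_r$ elements. Thus
\[
\Psi_\infty\asymp\sum_{\bm}\min\{M^2,\varepsilon^2h(\bm)\}\,\big(h(\bm)\,m_r\big)^{1-a}.
\]
Fix $h(\bm)=2^k$ and write $\log_2m_r=k/(r-1)+u$, so that $u\ge0$. The numbers $\log_2m_i$ with $i<r$ sum to $k$ and are at most $\log_2m_r$. Hence each lies within $(r-1)u$ of $k/(r-1)$. There are thus $O((1+u)^{r-1})$ tuples $\bm$ for each admissible $u$, and at least one with $u<1$. It follows that $\sum_{h(\bm)=2^k}m_r^{1-a}\asymp2^{-k(a-1)/(r-1)}$, and so
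\[
\Psi_\infty\asymp\sum_{k\ge0}\min\{M^2,\varepsilon^22^k\}\,2^{-k\theta},\qquad\theta=\frac{(a-1)r}{r-1}.
\]
Split this sum at $2^k=M^2/\varepsilon^2$. The cases $\theta>1$, $\theta=1$ and $\theta<1$ give the three stated expressions. \qed

\subsection{RBF Kernel}

The first sum in \eqref{eq:Psi} is at most $\varepsilon^2(\sum_jj\lambda_j)^r$. For $m=\lfloor n^{1/r}\rfloor$, at most $n$ tuples have all entries at most $m$. Hence
\[
\sum_{\bj\notin S_n}\lambda_{\bj}\le\Big(\sum_j\lambda_j\Big)^{r-1}\sum_{j>m}\lambda_j\le Ce^{-cn^{1/r}}.
\]

\subsection{The Semilinear Equation}

Let $E=\{u\in H_{\mathbb C}:\norm{\im u}_{L^\infty}\le1,\ \norm{\im u}\le1/g\}$, a closed set. For $\norm{\im z}<1/(3g)$, define $\Gamma_z(u)=\mathcal L^{-1}(z-\frac12\sin u)$.

On $E$ we have $|\im\sin u|\le1.2\,|\im u|$ pointwise, so $\lVert\im(z-\frac12\sin u)\rVert\le1/g$. Hence $\Gamma_z$ maps $E$ into itself. It is an $L^2$-contraction with constant $\frac12\cosh1<0.8$, and its fixed point has norm at most $5\norm{\Gamma_z(0)}\le5\norm z$.

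The iterates started at zero are entire maps from $H_{\mathbb C}$ to $L^\infty$. They converge in $L^2$, locally uniformly on the tube. Their limit is therefore holomorphic, and for real $z$ it is the unique real solution.

\section{Proofs of Lower Bounds}\label{app:lower}

We average the risk over a random instance. The learner's randomness is independent of the instance, so we may condition on it and treat the strategy as deterministic. Euclidean spaces are identified with subspaces of $H$.

\subsection{Hiding a Rotation}

\begin{lemma}\label{lem:rotation}
Let $\Phi:H\to\mathbb R^D$ be square integrable under $\mu$, and let $s_1\ge\dots\ge s_D$ be the eigenvalues of $\E_\mu\Phi\Phi^\top$. Let $U$ be a Haar-distributed orthogonal matrix. Any strategy that sees $n$ exact values of $U\Phi$ satisfies
\[
\E_U\,\E_{v\sim\mu}\norm{\widehat\F(v)-U\Phi(v)}^2\ge\sum_{i>n}s_i.
\]
\end{lemma}

\begin{proof}
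Let $V_i$ be the span of $\Phi(v_1),\dots,\Phi(v_i)$, where $v_1,v_2,\dots$ are the queries. We claim that, given the first $i$ answers, the law of $U$ is invariant under $U\mapsto UQ$ for every orthogonal $Q$ that fixes $V_i$ pointwise.

For $i=0$ this is Haar invariance. Given the first $i$ answers, the query $v_{i+1}$ is determined. If $Q$ fixes $V_{i+1}$, then $U\mapsto UQ$ preserves both the current conditional law and the next answer $U\Phi(v_{i+1})$. So it almost surely preserves the next conditional law. A countable dense set of such $Q$ and continuity give this for all of them at once, which proves the claim.

Let $\Pi$ be the orthogonal projection onto $V_n$, and take $Q=2\Pi-\mathbf I$. Given the answers, $\widehat\F$ is fixed, and $U$ and $UQ$ have the same law. By the parallelogram law, the average of their two losses at $v$ is at least
\[
\tfrac14\norm{U(\mathbf I-Q)\Phi(v)}^2=\norm{(\mathbf I-\Pi)\Phi(v)}^2.
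\]
Since $\Pi$ has rank at most $n$, the $\mu$-expectation of the right side is at least $\sum_{i>n}s_i$.
\end{proof}

\subsection{Hiding a Polynomial Below the Solver Error}

\begin{lemma}\label{lem:hidden}
Let $r\ge2$, and let $\bm\in\J$ have entries that are powers of two. Put $N=m_r$ and $\ell=2\log(4rnN)$. There are $D_\sigma\in\mathcal C_r(1)$ and $\mu_\sigma\in\Pc_\beta(K)$, indexed by $\sigma\in\{\pm1\}^N$, with the following properties.
\begin{enumerate}
\item[(a)] $\norm{D_\sigma(z)}\le\norm z^r$ for all $z\in H_{\mathbb C}$.
\item[(b)] Almost surely under $\mu_\sigma$, $\norm v^2=\sum_j\lambda_j$ and $\norm{D_\sigma(v)}^2\ge\prod_{i\le r}m_i\lambda_{m_i}$.
\item[(c)] For any $v_1,\dots,v_n\in H$, at least half of all $\sigma$ satisfy
\[
\norm{D_\sigma(v_t)}^2\le\norm{v_t}^{2r}\ell^{r-1}/h(\bm)\qquad\text{for all }t\le n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be a Hadamard matrix of order $N$, so $W_{kj}=\pm1$ and $WW^\top=N\mathbf I$. Define
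\[
u_{k,m}=\frac1{\sqrt m}\sum_{j\le m}\sigma_jW_{kj}\varphi_j,\qquad
D_\sigma(v)=\sum_{k=1}^N\Big(\prod_{i=1}^r\inner{v}{u_{k,m_i}}\Big)\varphi_k.
\]
Each $u_{k,m}$ is a unit vector, and $u_{1,N},\dots,u_{N,N}$ are orthonormal. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\norm{D_\sigma(z)}\le\norm z\,\max_k\prod_{i<r}|\inner{z}{u_{k,m_i}}|,
\end{equation}
which implies (a).

To define $\mu_\sigma$, draw a uniform row $k$ and an independent uniform sign $\zeta$. Set $x_j=\zeta\sigma_jW_{kj}\sqrt{\lambda_j}$ for $j\le N$. For $j>N$, set $x_j=\pm\sqrt{\lambda_j}$ with further independent uniform signs. The columns of $W$ are orthogonal, so the $x_j$ are centered and uncorrelated. Since $|x_j|=\sqrt{\lambda_j}$, we have $\mu_\sigma\in\Pc_\beta(K)$. For the drawn row and $m\le N$,
\[
|\inner v{u_{k,m}}|=m^{-1/2}\sum_{j\le m}\sqrt{\lambda_j}\ge\sqrt{m\lambda_m}.
\]
This proves (b).

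For fixed $v$ and uniform $\sigma$, Hoeffding's inequality shows that $|\inner v{u_{k,m}}|>\norm v\sqrt{\ell/m}$ has probability at most $2e^{-\ell/2}$. A union bound over at most $rnN$ triples $(i,t,k)$ gives total probability at most $1/2$. Now (c) follows from \eqref{eq:bessel}.
\end{proof}

We use the lemma as follows. Suppose that all the maps $\F(v)=\pm f(\norm v)D_\sigma(v)$ belong to the operator class. Suppose also that
\begin{equation}\label{eq:quiet}
f(y)^2y^{2r}\ell^{r-1}\le\varepsilon^2h(\bm)\qquad\text{for every permitted query norm }y.
\end{equation}
Then the minimax risk is at least
\begin{equation}\label{eq:hidden}
\frac12\,f\Big(\big(\textstyle\sum_j\lambda_j\big)^{1/2}\Big)^2\ \displaystyle\prod_{i\le r}m_i\lambda_{m_i}.
\end{equation}
To see this, draw $\sigma$ and the sign uniformly, and test on $\mu_\sigma$. Let the oracle return zero when $\norm{\F(v)}\le\varepsilon$, and $\F(v)$ otherwise. Apply (c) to the queries that the strategy makes when all answers are zero. For at least half of the $\sigma$, condition \eqref{eq:quiet} ensures that the actual run receives only zeros, under either sign. The output is then the same for both signs. By the parallelogram law, the average of the two losses at $v$ is at least $\norm{\F(v)}^2$. Property (b) gives \eqref{eq:hidden}.

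\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Degree one.}
Fix any $\mu\in\Pc_\beta(K)$. Put $\varepsilon_0=\min\{\varepsilon,M\}$ and $\Phi(v)=(x_1,\dots,x_D)$. With $U$ Haar-distributed and $\zeta$ an independent uniform sign, let
\[
\F=\sqrt{M^2-\varepsilon_0^2}\;U\Phi\ \oplus\ \zeta\varepsilon_0\Phi .
\]
This linear operator has norm $M$. On the unit ball, let the oracle return only the first summand; elsewhere let it be exact. Its error is at most $\varepsilon$, and the answers are independent of $\zeta$.

Average over $\zeta$ in the second summand and apply Lemma~\ref{lem:rotation} to the first. The risk is at least
\[
\varepsilon_0^2\sum_{j\le D}\lambda_j+(M^2-\varepsilon_0^2)\sum_{n<j\le D}\lambda_j.
\]
Letting $D\to\infty$ gives $\Rk_n^{(1)}\ge\Psi_n$. Theorem~\ref{thm:upper} gives the reverse inequality.

\paragraph{The budget term for $r\ge2$.}
Let $x_j=\sqrt{\lambda_j}\,\xi_j$, with the $\xi_j$ independent and uniform on $[-\sqrt3,\sqrt3]$. This law lies in $\Pc_\beta(K)$. Take $\Phi(v)=(x_{\bj})_{\bj\in S_D}$. Then $\norm{\Phi(v)}\le\norm v^r$, so $MU\Phi\in\mathcal C_r(M)$.

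For $|\alpha|=r$, the monomial $\xi^\alpha$ equals the product of the monic Legendre polynomials of degrees $\alpha_j$, plus terms of total degree below $r$. These products are orthogonal to each other and to all polynomials of lower degree. Their squared norms are at least some $c_r>0$. Hence $\E(\sum_\alpha y_\alpha\xi^\alpha)^2\ge c_r\sum_\alpha y_\alpha^2$ for all real $y_\alpha$, and so
\[
\E\,\Phi\Phi^\top\succeq c_r\operatorname{diag}(\lambda_{\bj})_{\bj\in S_D}.
\]
Lemma~\ref{lem:rotation} with $D\to\infty$ yields $\Rk_n^{(r)}\ge c_rM^2\sum_{\bj\notin S_n}\lambda_{\bj}$.

\paragraph{The solver term for $r\ge2$.}
Group the tuples of $S_n$ by $\bm=[\bj]$. Their entries are at most $n$, so there are at most $(1+\log_2n)^r$ groups. The group of $\bm$ contributes at most
\[
2^{r-1}\min\{M^2,\varepsilon^2h(\bm)\}\prod_{i\le r}m_i\lambda_{m_i}
\]
to the first sum in \eqref{eq:Psi}. Choose the group with the largest contribution, and apply \eqref{eq:hidden} with the constant function $f$ given by
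\[
f^2=\min\{M^2,\varepsilon^2h(\bm)\}/\ell^{r-1}.
\]
Then $f\le M$, and \eqref{eq:quiet} holds for $y\le1$. Since $m_r\le n$, we have $\ell\le C_r\log(en)$. Thus $\Rk_n^{(r)}$ is at least $c_r(\log en)^{1-2r}$ times the first sum in \eqref{eq:Psi}. Together with the bound on the budget term, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:analyticlower}}

By scaling, assume $M=1$.

\paragraph{Part (i).}
The constant operators $\pm\varepsilon\varphi_1$ lie in $\mathcal A(1)$ and share the zero oracle, so $\Rk_n^{\rm an}\ge\varepsilon^2$. Lemma~\ref{lem:rotation} with $\Phi(v)=(x_1,\dots,x_D)$ and $D\to\infty$ gives $\Rk_n^{\rm an}\ge\sum_{j>n}\lambda_j\ge cn^{1-a}$.

For the remaining term, let $\varepsilon>0$ and fix $r\ge2$. Take $f(y)=c_0e^{-y^2}$, with $c_0>0$ so small that $c_0e^{2\rho^2-y^2}y^r\le1$ for all $y\ge0$. The holomorphic extension of $e^{-\norm v^2}$ has modulus $e^{2\norm{\im z}^2-\norm z^2}$. By Lemma~\ref{lem:hidden}(a), the maps $\pm f(\norm v)D_\sigma(v)$ therefore lie in $\mathcal A(1)$.

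Take $\bm=(N,\dots,N)$. Condition \eqref{eq:quiet} holds for all $y\ge0$ as soon as $N\ge2\varepsilon^{-2/(r-1)}\log(4rnN)$. Some power of two $N\le C_r\varepsilon^{-2/(r-1)}\log(en/\varepsilon)$ satisfies this. Then \eqref{eq:hidden} gives
\[
\Rk_n^{\rm an}\ge c(N\lambda_N)^r\ge c\,\varepsilon^{2(a-1)r/(r-1)}\big(\log(en)\log(e/\varepsilon)\big)^{-r(a-1)}.
\]
Choose $r$ with $2(a-1)/(r-1)\le\delta/2$, and absorb the power of $\log(e/\varepsilon)$ into $\varepsilon^{\delta/2}$.

\paragraph{Part (ii).}
Let $m=\lceil\log_2(2n)\rceil$, $R=m^{a/(2+\beta)}\ge1$ and $p_R=e^{-R^\beta/\beta}$. Maximizing over $R$ shows that $R\,p_R^{1/q}\le(q/e)^{1/\beta}$ for all $q\ge2$. In particular $p_RR^2<1$.

Let $Z$ equal $R$ with probability $p_R$, and $\sqrt{(1-p_RR^2)/(1-p_R)}\le1$ otherwise. Then $\E Z^2=1$ and $|Z|_q\le2q^{1/\beta}$. Put $x_j=Z\zeta_j\sqrt{\lambda_j}$, with uniform signs $\zeta_j$ independent of each other and of $Z$. The resulting law lies in $\Pc_\beta(K)$.

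With $w_j=\pi/(4R\sqrt{\lambda_j})$, define
\[
\Phi(v)=\bigotimes_{j\le m}\big(\cos w_jx_j,\ \sin w_jx_j\big)\in\mathbb R^{2^m}.
\]
For complex $y$ we have $|\cos y|^2+|\sin y|^2=\cosh(2\im y)\le e^{2(\im y)^2}$. So $\norm{\Phi(z)}\le e^{\rho^2w_m^2}$ on the tube, and $e^{-\rho^2w_m^2}U\Phi\in\mathcal A(1)$ for every orthogonal $U$.

On the event $Z=R$, the vector $\Phi(v)$ is uniform on the orthonormal basis $\bigotimes_{j\le m}(1,\pm1)/\sqrt2$. Hence $\E\,\Phi\Phi^\top\succeq p_R2^{-m}\mathbf I$. Since $2^m\ge2n$, Lemma~\ref{lem:rotation} gives
\[
\Rk_n^{\rm an}\ge\tfrac12\exp\big(-R^\beta/\beta-2\rho^2w_m^2\big).
\]
Finally, $w_m^2\asymp m^a/R^2=R^\beta\asymp(\log en)^{a\beta/(2+\beta)}$, which proves (ii). \qed

\end{document}
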